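# On the Approximability of the Two-level Uncapacitated Facility Location Problem with General Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the two-level uncapacitated facility location (TUFL) problem in cost-minimization form, with $m$ clients, $p$ minor facilities and $q$ major facilities. All costs are nonnegative, and the cost of serving a client may depend arbitrarily on the pair of facilities that serves it.

We first give a deterministic polynomial-time algorithm with approximation ratio $O(\min\{p,q\}^{1/4}\log^3 m)$. We then show that the exponent $1/4$ is best possible under the randomized Exponential Time Hypothesis, even when all fixed costs are 1 and all assignment costs are 0 or 1. This lower bound allows the larger level to be superpolynomially larger than the smaller one.

For levels of comparable size, the same method gives the better ratio $O((pq)^{1/10}\log^4 m)$. In particular, it approximates Min-Rep, the minimization version of Label Cover, within $O(n^{1/5}\log^4 n)$ on graphs with $n$ vertices. The best previous ratio known to us is $O(n^{1/3}\log^{2/3}n)$.

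*Subject classification:* Facility Location: Discrete; Analysis of Algorithms: Approximation, Computational Complexity.

---

In the two-level uncapacitated facility location (TUFL) problem, every client must be served jointly by an open minor facility and an open major facility. Aardal, Labbé, Leung and Queyranne (1994) studied the problem with a separate objective coefficient for each triple of a client, a minor facility and a major facility. Such coefficients can express that a client accepts only certain combinations of depot and supplier, or that a tariff applies to a whole route. They showed that the nontrivial facets of the one-level problem carry over to two levels, and reported that the largest gap they could construct for their multi-commodity formulation was 9 percent. Their work raises the question of how much harder the second level makes the problem.

For one level the answer is known: a ratio of $O(\log m)$ is attainable (Hochbaum, 1982), and its order cannot be improved unless P = NP (see Dinur and Steurer, 2014). For two levels, attention has centred on assignment costs that are the sum of a client-to-minor cost and a minor-to-major cost. Zhang (2006) obtained $O(\log m)$ in that case, and constant ratios are known if the costs are also metric (see Aardal, Chudak and Shmoys, 1999, and Zhang, 2006).

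With general costs, TUFL contains the Min-Rep problem of Kortsarz (2001). Up to a factor of two it also contains the set cover with pairs problem of Hassin and Segev (2005). Charikar, Hajiaghayi and Karloff (2011) approximated Min-Rep within $O(n^{1/3}\log^{2/3}n)$, and Tirodkar and Vishwanathan (2017) obtained the same exponent for the minimum rainbow subgraph problem. Smaller exponents are known for maximization versions of Label Cover (Manurangsi and Moshkovitz, 2017, and Chlamtáč et al., 2017). We are not aware of an improvement for Min-Rep, or of matching bounds in terms of the number of facilities for any of these covering problems.

We determine the best exponent for TUFL in terms of the size of the smaller level, assuming the randomized Exponential Time Hypothesis. Section 1 states the model and the results, and Section 2 reduces the problem to an unweighted covering problem. In Section 3 we develop two tools: a rounding of the multi-commodity formulation on a restricted set of facilities, and a rule for discarding facility pairs. In Section 4 we use the remaining pairs to choose the restricted sets. This gives the ratios $O(\min\{p,q\}^{1/4}\log^3m)$ and $O((pq)^{1/10}\log^4m)$ for nonnegative costs. Section 5 contains the lower bound, and Section 6 discusses what remains open.

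## 1 The Model and the Main Results

We write $M$ for the set of clients, $J$ for the minor facilities and $K$ for the major facilities. Their sizes $m$, $p$ and $q$ are at least 2. The assignment costs $c_{ijk}$ and the fixed costs $f_j$ and $g_k$ are nonnegative rationals. In cost form, the multi-commodity formulation of Aardal et al. (1994) is

$$\text{(MC):}\qquad \min\ \sum_{i,j,k}c_{ijk}x_{ijk}+\sum_j f_jy_j+\sum_k g_kz_k$$

subject to

$$\sum_{j,k}x_{ijk}=1\quad\text{for all } i,\tag{1}$$

$$\sum_k x_{ijk}\le y_j\quad\text{for all } i,j,\qquad\quad \sum_j x_{ijk}\le z_k\quad\text{for all } i,k,\tag{2}$$

with $x\ge0$ and $y,z$ binary. By (1), subtracting each client's profits from a constant turns the profit form into the cost form. All our ratios refer to the cost form, whose optimal value is denoted by OPT.

**Theorem 1** *There is a deterministic polynomial-time algorithm for TUFL with nonnegative costs whose approximation ratio is both*

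(a) $O(\min\{p,q\}^{1/4}\log^3 m)$, *and*

(b) $O((pq)^{1/10}\log^4 m)$.

The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $n$ variables in time $O(2^{cn})$.

**Theorem 2** *Assume rETH and let $0<\varepsilon<1/4$. No randomized polynomial-time algorithm approximates TUFL within $O(q^{1/4-\varepsilon})$. This holds even for instances with $m\le q\le p$, all fixed costs equal to 1, and all $c_{ijk}\in\{0,1\}$.*

Since $m\le q$ in Theorem 2, the exponent in Theorem 1(a) cannot be lowered at the expense of further powers of $\log m$.

In *set cover with pairs* there are $n$ weighted objects and $m$ elements, and each pair of objects covers a given set of elements. We seek a cheapest set of objects whose pairs cover all elements. Two special cases have unit weights and take the vertices of a graph as objects. In *minimum rainbow subgraph*, each edge covers its colour. In *Min-Rep*, the graph is bipartite, both sides are partitioned into groups, and each edge covers the pair of groups that it joins. Both cases have $m\le n^2$.

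**Corollary 3** *Set cover with pairs, with nonnegative weights, can be approximated within $O(n^{1/5}\log^4m)$ in polynomial time. Min-Rep and minimum rainbow subgraph can be approximated within $O(n^{1/5}\log^4n)$.*

**Proof.** Put a copy of every object on each level, which at most doubles the optimum. Let $c_{ijk}=0$ if $\{j,k\}$ covers $i$, and otherwise let $c_{ijk}$ exceed the sum of all fixed costs. Apply Theorem 1(b). If the solution uses a positive assignment cost, replace it by the cheaper solution that opens everything. ∎

The bound from the LP-relaxation of MC is too weak to certify these ratios. Charikar et al. (2011) also give polynomial gaps for relaxations of Min-Rep.

**Example 1**

Let $M=J=K=\mathbb Z_q$ with unit fixed costs. Let $c_{ijk}=0$ if $j+k=i$, and $c_{ijk}=2q$ otherwise. Giving the value $1/q$ to all $y_j$, all $z_k$ and all $x_{ijk}$ of zero cost yields a fractional solution of value 2. An integer solution that opens $A\subseteq J$ and $B\subseteq K$ avoids assignment costs only if $|A||B|\ge q$. Hence $\mathrm{OPT}\ge2\sqrt q$, and the gap is at least $\sqrt q$. ∎

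## 2 Reducing TUFL to a Covering Problem

In a *covering instance*, each client $i$ has a set $E_i\subseteq J\times K$ of admissible pairs. For $A\subseteq J$ and $B\subseteq K$, let $\mathrm{cov}(A,B)$ be the number of clients with an admissible pair in $A\times B$.

A *witness with parameters* $(a,b,h,w)$ is a bipartite graph $H\subseteq J\times K$ with $a$ minor vertices, $b$ major vertices, $h\ge1$ edges and no isolated vertices, in which every edge *owns* $w\ge1$ clients. An edge must be admissible for the clients it owns, and no client is owned twice. All four parameters are at most $m$. We put

$$W=wh,\qquad d_J=h/a,\qquad d_K=h/b,$$

and define

$$\mathrm{price}(A,B)=\frac{W}{\mathrm{cov}(A,B)}\left(\frac{|A|}{a}+\frac{|B|}{b}\right).$$

The price is infinite if no client is covered. The vertex sets of the witness itself have price at most 2.

A *covering procedure with guarantee* $P$ receives a covering instance and the numbers $(a,b,h,w)$, and returns a list of pairs $(A,B)$ in polynomial time. Whenever a witness with these parameters exists, some listed pair must have price at most $P$. The procedure is not given the witness.

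**Proposition 4** *Suppose there is a covering procedure with guarantee $P\ge1$ for instances with $p$ minor facilities, $q$ major facilities and at most $m$ clients. Then TUFL can be approximated within $O(P\log^3m)$ in polynomial time.*

**Proof.** We serve the clients in rounds. Suppose that $m'$ clients remain, and fix an optimal solution with integral assignments. At least $m'/2$ of the remaining clients have assignment cost at most $2\,\mathrm{OPT}/m'$ in it. Call these clients *cheap*. Let $c^*$ be their largest assignment cost, and let $\omega$ be the largest fixed cost of a facility they use.

Put $\Lambda=\lceil\log_2m\rceil+1$. The *class* of a facility of cost at most $\omega$ is the largest $\ell\in\{0,\dots,\Lambda-1\}$ for which its cost is at most $\omega2^{-\ell}$. Its *rounded cost* is $\omega2^{-\ell}$, which is at most twice its cost plus $\omega/m$. The cheap clients use at most $2m$ facilities, so these have total rounded cost at most $4\,\mathrm{OPT}$.

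Group the pairs used by cheap clients according to triples $(\ell,\ell',w)$. Here $\ell$ and $\ell'$ are the classes of the two facilities, and $w$ is the power of two such that the pair serves at least $w$ and fewer than $2w$ cheap clients. Each nonempty group is a witness. Let $\kappa=a\omega2^{-\ell}+b\omega2^{-\ell'}$ be its rounded cost.

A facility occurs in at most $\Lambda^2$ groups, so the values $\kappa$ sum to at most $4\Lambda^2\mathrm{OPT}$. The values $W$ sum to at least $m'/4$. Some group therefore has

$$\kappa/W\le16\Lambda^2\,\mathrm{OPT}/m'.$$

For this group, make $(j,k)$ admissible for a remaining client $i$ when $c_{ijk}\le c^*$, $f_j\le\omega2^{-\ell}$ and $g_k\le\omega2^{-\ell'}$. The procedure lists a pair $(A,B)$ of price at most $P$. Drop from it the facilities that occur in no admissible pair. Its fixed cost is then at most

$$\kappa\,(|A|/a+|B|/b)\le\kappa P\,\mathrm{cov}(A,B)/W.$$

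So it serves the clients it covers at a total cost of at most $(16\Lambda^2P+2)\,\mathrm{OPT}/m'$ per client.

The numbers $c^*$ and $\omega$ occur in the input. We can thus try all values of $c^*,\omega,\ell,\ell',a,b,h,w$ and take the listed pair of least cost per covered client. Summing over the rounds gives a total of at most $(16\Lambda^2P+2)(1+\ln m)\,\mathrm{OPT}$. ∎

## 3 Rounding and Pruning

In this section and the next, we fix a covering instance, a witness $H$ and an integer $F\ge32$. We look for a pair of price $O(F)$. The two levels play symmetric roles, so each statement remains true when they are interchanged.

### 3.1 Rounding MC on a Candidate Set

Let $H_0$ be a subgraph of $H$ with $h'\ge1$ edges, $a'$ minor vertices and $b'$ major vertices. Isolated vertices are allowed. Its *losses* are

$$\ell_J=a'd_J/h',\qquad \ell_K=b'd_K/h'.$$

These are the factors by which the two average degrees drop when we pass from $H$ to $H_0$. The next proposition says that it suffices to locate one side of $H_0$ approximately. The rounding is a variant of the independent rounding used for Min-Rep by Charikar et al. (2011).

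**Proposition 5** *Given $S\subseteq J$, we can compute in polynomial time a list of pairs with the following property. If some subgraph $H_0$ has all its minor vertices in $S$ and satisfies*

$$\ell_J\le F,\qquad \ell_K\le F,\qquad \ell_J\,\ell_K\,\frac{|S|}{a'}\le F^2,\tag{3}$$

*then the list contains a pair of price at most $16F$.*

**Proof.** We try all values of $a',b',h'$. For the correct values, put $\lambda=F/\ell_J$ and $\mu=F/\ell_K$. By (3), $\lambda,\mu\ge1$ and $|S|\le\lambda\mu a'$.

Use variables $x_{ijk}$ only for $j\in S$ and $(j,k)\in E_i$. Maximize $\sum x_{ijk}$ over $x,y,z$ with entries in $[0,1]$, subject to (2) and

$$\sum_{j,k}x_{ijk}\le1\ \text{ for all } i,\qquad\sum_{j\in S}y_j\le a',\qquad\sum_kz_k\le b'.$$

The subgraph $H_0$ shows that the optimal value is at least $wh'$. Given an optimal solution, put each $j\in S$ into $A$ and each $k$ into $B$ independently, with probabilities

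$$P_j=\min\{1,\lambda y_j+1/\mu\},\qquad Q_k=\min\{1,\mu z_k\}.$$

Then $\mathbb E|A|\le2\lambda a'$ and $\mathbb E|B|\le\mu b'$. We have $P_j\ge y_j$ and $Q_k\ge z_k$. We also have $P_jQ_k\ge x_{ijk}$: if $Q_k=1$ this follows from $P_j\ge y_j$, and otherwise it follows from $P_j\ge1/\mu$.

For client $i$, let $\xi_i=\sum_{j,k}x_{ijk}$ and

$$X_i=\sum_{(j,k):\,x_{ijk}>0}\frac{x_{ijk}}{P_jQ_k}\,\mathbf 1[j\in A,\ k\in B].$$

Then $\mathbb EX_i=\xi_i$. Sorting the terms of $X_i^2$ by the indices that the two pairs share, and using (2), we get

$$\mathbb EX_i^2\le\xi_i^2+\sum_j\frac{(\sum_kx_{ijk})^2}{P_j}+\sum_k\frac{(\sum_jx_{ijk})^2}{Q_k}+\sum_{j,k}\frac{x_{ijk}^2}{P_jQ_k}\le4\xi_i,$$

where terms with numerator zero are omitted. Consequently

$$\Phi=\sum_i\left(\frac{X_i}2-\frac{X_i^2}{16}\right)-\frac{wh'}{16}\left(\frac{|A|}{\lambda a'}+\frac{|B|}{\mu b'}\right)$$

has expectation at least $wh'/4-3wh'/16>0$. Since $\Phi$ is a polynomial of degree at most four in independent indicators, the method of conditional expectations finds $(A,B)$ with $\Phi>0$ in polynomial time.

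The term $X_i/2-X_i^2/16$ is at most 1, and it is zero if $i$ is not covered. Moreover, $wh'/(\lambda a')=W/(Fa)$ and $wh'/(\mu b')=W/(Fb)$. Hence $\Phi>0$ implies $\mathrm{price}(A,B)<16F$. ∎

### 3.2 Discarding Facility Pairs

Many admissible pairs need not mean good coverage, because the pairs may all serve the same few clients. The next proposition removes this difficulty. Either we find a pair of low price, or we confine most of the witness to a graph of small degree. Put

$$\Delta_J=\frac{q}{F^2b},\qquad\Delta_K=\frac{p}{F^2a}.$$

**Proposition 6** *In polynomial time we can compute a pair $(A,B)$ and a graph $\Gamma^J\subseteq J\times K$ such that at least one of the following holds.*

(a) $\mathrm{price}(A,B)\le320F$.

(b) *The graph $\Gamma^J$ contains more than $3h/4$ edges of $H$, and every minor facility has degree at most $2d_J\Delta_J$ in it.*

**Proof.** Let $N_i(A)$ be the set of $k$ such that $(j,k)\in E_i$ for some $j\in A$. Put

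$$\rho=\frac{Fb}q,\qquad\tau=\frac W{Fa},\qquad\psi(A)=\sum_i\min\{1,\rho|N_i(A)|\}.$$

Start with $A=\emptyset$. While $|A|<Fa$ and some $j$ increases $\psi$ by at least $\tau$, add such a $j$.

For the final set $A$, let $C$ be the maximum of $\mathrm{cov}(A,B)$ over $|B|\le Fb$. This is a maximum coverage problem, so the greedy algorithm finds such a set $B$ with $\mathrm{cov}(A,B)\ge C/2$ (Nemhauser, Wolsey and Fisher, 1978).

Call a triple $(i,j,k)$ *live* if

$$(j,k)\in E_i,\qquad k\notin N_i(A),\qquad\rho|N_i(A\cup\{j\})|\le1.$$

Let $\Gamma^J$ consist of the pairs $(j,k)$ that lie in at least $w/2$ live triples.

If $C\ge W/80$, then (a) holds. Suppose that $C<W/80$. Drawing $Fb$ major facilities uniformly with replacement covers client $i$ with probability at least

$$1-\exp(-\rho|N_i(A)|)\ge\tfrac12\min\{1,\rho|N_i(A)|\}.$$

Hence $\psi(A)\le2C<W/40$. Reaching $|A|=Fa$ would have given $\psi(A)\ge W$, so the loop stopped because

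$$\psi(A\cup\{j\})-\psi(A)<\tau\quad\text{for all } j.\tag{4}$$

Each live triple containing $j$ contributes $\rho$ to the left side of (4). The degree of $j$ in $\Gamma^J$ is therefore at most $2\tau/(\rho w)=2d_J\Delta_J$.

Now let $i$ be a client owned by the edge $(j,k)$ of $H$, and suppose that $(i,j,k)$ is not live. One of three cases occurs.

1. $k\in N_i(A)$. These clients are covered by $A$ and the $b$ major vertices of $H$, so there are at most $C<W/80$ of them.
2. $\rho|N_i(A)|\ge1/2$. There are at most $2\psi(A)<W/20$ such clients.
3. $\rho|N_i(A)|<1/2$ and $\rho|N_i(A\cup\{j\})|>1$. By (4) there are fewer than $2\tau$ such clients for each $j$, and so fewer than $2\tau a\le W/16$ in all.

The total is less than $W/8$. An edge of $H$ outside $\Gamma^J$ owns more than $w/2$ of these clients. Thus fewer than $h/4$ edges of $H$ lie outside $\Gamma^J$, which proves (b). ∎

## 4 Choosing the Candidate Sets

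Our candidate sets are neighbourhoods in the pruned graph. Looking for a dense subgraph among the endpoints of short walks is an idea of Feige, Kortsarz and Peleg (2001), developed further by Bhaskara et al. (2010) and by Chlamtáč, Dinitz and Krauthgamer (2012). Those algorithms count edges. Propositions 5 and 6 let us count distinct clients instead.

The covering procedure with parameter $F$ has two steps.

1. Apply Proposition 6 to each of the two levels, and list both resulting pairs. Let $\Gamma=\Gamma^J\cap\Gamma^K$. For a facility $v$, let $\Gamma(v)$ be its set of neighbours, and let $\Gamma_r(v)$ be the set of facilities with at least $r$ neighbours in $\Gamma(v)$.
2. Apply Proposition 5, on the appropriate level, to each *candidate set* $J$, $K$, $\{v\}$, $\Gamma(v)$ and $\Gamma_r(v)$, for all facilities $v$ and $1\le r\le m$. List all resulting pairs.

We say that the procedure *fails* if no listed pair has price at most $320F$.

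**Proposition 7** *If the procedure fails, then the following hold.*

(a) $d_J>F$, $d_K>F$ and $b<q/F^2$.

(b) *In $\Gamma$, minor degrees are at most $2d_J\Delta_J$ and major degrees are at most $2d_K\Delta_K$. The graph $H\cap\Gamma$ has a nonempty subgraph $H'$ with minor degrees at least $d_J/4$ and major degrees at least $d_K/4$.*

(c) *No nonempty set $Y$ of major vertices of $H'$ lies in a candidate set $S$ with*

$$\frac{4b}{|Y|}\le F\qquad\text{and}\qquad\frac{16\,b\,|S|}{|Y|^2}\le F^2.\tag{5}$$

**Proof.** (a) Some minor vertex $j$ has degree at least $d_J$ in $H$. Its star has $\ell_J\le1$ and $\ell_K=d_K$. If $d_K\le F$, then (3) holds with $S=\{j\}$. The case $d_J\le F$ is symmetric. If $q/b\le F^2$, then Proposition 5 applies to $H_0=H$ and $S=K$.

(b) The upper bounds follow from Proposition 6, which also shows that $H\cap\Gamma$ has more than $h/2$ edges. Repeatedly delete a minor vertex of degree below $d_J/4$ or a major vertex of degree below $d_K/4$. This removes at most $h/2$ edges.

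(c) Let $H_0$ consist of $Y$, all $a$ minor vertices of $H$, and the edges of $H'$ incident to $Y$. Then $h'\ge|Y|d_K/4$, so $\ell_K\le4$ and $\ell_J\le4b/|Y|$. Thus (5) implies (3) with the levels interchanged. ∎

### 4.1 A Bound in Terms of One Level

**Proof of Theorem 1(a).** By symmetry, assume that $q\le p$. Take $F=\max\{32,\lceil2q^{1/4}\rceil\}$, so that $16q\le F^4$, and suppose that the procedure fails.

Choose a minor vertex $j$ of $H'$. Let $Y$ be its neighbourhood in $H'$, and let $S=\Gamma(j)$. By Proposition 7(a) and (b),

$$\frac{4b}{|Y|}\le\frac{16b}{d_J}<\frac{16q}{F^3}\le F$$

and

$$\frac{16b|S|}{|Y|^2}\le\frac{512\,b\Delta_J}{d_J}=\frac{512\,q}{F^2d_J}<32F\le F^2.$$

This contradicts Proposition 7(c). The procedure therefore has guarantee $320F$, and Proposition 4 completes the proof. ∎

### 4.2 A Bound in Terms of Both Levels

**Proof of Theorem 1(b).** Let $L=\sum_{r=1}^m1/r$ and $F=\lceil32L(pq)^{1/10}\rceil$, and suppose that the procedure fails. Put $I=b/d_J=a/d_K$. By Proposition 7(a),

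$$\Delta_J\Delta_KI^2=\frac{pq}{F^4d_Jd_K}<\frac{pq}{F^6}\le\frac{F^4}{2^{18}L^4}.\tag{6}$$

By symmetry, assume that $\Delta_K\le\Delta_J$. The two bounds on major degrees in Proposition 7(b) give $\Delta_K\ge1/8$. Hence

$$\Delta_KI\le\frac{F^2}{512L^2},\qquad I\le\frac{F^2}{64L^2}.\tag{7}$$

Choose a major vertex $v$ of $H'$, and let $X$ be its neighbourhood in $H'$. Let $Y_r$ be the set of major vertices with at least $r$ $H'$-neighbours in $X$. Counting the edges at $X$ gives $\sum_{r=1}^m|Y_r|\ge|X|d_J/4$. So for some $r$, the set $Y=Y_r$ satisfies

$$r|Y|\ge\frac{|X|d_J}{4L}\ge\frac{d_Jd_K}{16L}.\tag{8}$$

Since $|Y|\le b$, it follows that

$$d_K/r\le16LI.\tag{9}$$

*Case 1: $d_K/r\le F$.* Let $H_0$ be the subgraph of $H'$ induced by $X\cup Y$, and let $S=\Gamma(v)$. Since $H_0$ has at least $r|Y|$ edges, (8) and (9) give

$$\ell_J\le4L\le F,\qquad\ell_K\le d_K/r\le\min\{F,16LI\}.$$

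Moreover, $|S|/|X|\le8\Delta_K$. By (7), the product in (3) is at most $512L^2I\Delta_K\le F^2$. Proposition 5 now contradicts the failure of the procedure.

*Case 2: $d_K/r>F$.* From (8) and (9) we obtain

$$\frac b{|Y|}<\frac{16LI}F,\qquad I>\frac F{16L}.$$

In particular, $4b/|Y|\le F$ by (7). The candidate set $S=\Gamma_r(v)$ contains $Y$. At most $4d_Jd_K\Delta_J\Delta_K$ edges of $\Gamma$ meet $\Gamma(v)$, so (8) gives

$$|S|\le4d_Jd_K\Delta_J\Delta_K/r\le64L\Delta_J\Delta_K|Y|.$$

Using (6), we conclude that

$$\frac{16b|S|}{|Y|^2}\le\frac{2^{14}L^2\Delta_J\Delta_KI^2}{FI}\le\frac{2^{18}L^3\Delta_J\Delta_KI^2}{F^2}\le F^2.$$

This contradicts Proposition 7(c).

The procedure therefore has guarantee $320F=O((pq)^{1/10}\log m)$, and Proposition 4 applies. ∎

## 5 A Matching Lower Bound

Section 4.1 indicates what an instance with gap close to $d=q^{1/4}$ should look like. Its witness should have degrees near $d$ and about $d^2$ major vertices, each hidden among $d^2$ alternatives. We construct such instances from 3SAT.

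We use the almost-linear PCP theorem of Moshkovitz and Raz (2010) with constant soundness (see also Theorem 2.3 in Cygan, Halldórsson and Kortsarz, 2020).

**Proposition 8** (Moshkovitz and Raz, 2010) *There are a fixed alphabet $\Sigma$, a constant $D_0$, and a polynomial-time reduction from 3SAT formulas of size $n_0$ to systems of $n=n_0^{1+o(1)}$ constraints with the following properties. Each constraint involves two variables over $\Sigma$, and each variable occurs in at most $D_0$ constraints. If the formula is satisfiable, so is the system. Otherwise, no assignment satisfies more than $n/2$ constraints.*

We may assume that there are at most $2n$ variables and that $n$ is large. Put $Q=|\Sigma|^2$. Fix $\eta\in(0,\varepsilon/3]$ such that $r=2/\eta$ is an integer, and let

$$\beta=1/\lceil n^{1/4}\rceil,\qquad t=\lceil n^{1/4-\eta}\rceil,\qquad T=\lceil n^{1/4+\eta}\rceil.$$

Constants in this section may depend on $\eta$.

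### 5.1 A Graph of Partial Assignments

A *sample* selects each constraint independently with probability $\beta$, and gives each selected constraint an independent, uniformly random pair of values for its two variables. The sample *uses* $(x,\alpha)$ if some selected constraint gives variable $x$ the value $\alpha$. It is *valid* if each selected constraint is satisfied by its pair.

A sample agrees with any fixed assignment with probability $\theta=(1-\beta+\beta/Q)^n$. For each *colour* in $\{1,\dots,t\}\times\{1,\dots,T\}$, draw $N=\lceil n/\theta\rceil=\exp(O(\beta n))$ independent samples.

The vertices of the graph $G$ are the valid samples, where different draws count as different vertices. Two vertices are adjacent unless one uses $(x,\alpha)$ and the other uses $(x,\alpha')$ for some $x$ and $\alpha\ne\alpha'$.

Graphs of this kind originate with Feige et al. (1996), and their random sparsification with Berman and Schnitger (1992). Versions of subexponential size were used by Manurangsi (2017), Chalermsook et al. (2017), and Dinur and Manurangsi (2018). We need a structural statement about all vertex sets of size polynomial in $n$: their large cliques are accounted for by a graph of small degree. The proof is deferred to Appendix A.

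**Proposition 9** *Fix a constant $C$, and suppose that no assignment satisfies more than $n/2$ constraints. With probability $1-o(1)$, every set $P$ of at most $n^C$ vertices of $G$ carries a graph $R$ such that*

(a) *all degrees in $R$ are less than $T$, and*

(b) *every subset of $P$ that is a clique of $G$ and an independent set of $R$ has size $O(\log n)$.*

### 5.2 The Location Instance

A *transversal* is a set of $t$ colours with distinct first coordinates. A *type* is a set of $r$ colours with distinct first coordinates. A transversal contains $d=\binom tr$ types, and there are $\nu=dT^r$ types in all. A *tuple* of type $U$ consists of one vertex of $G$ of each colour in $U$.

Draw $\nu$ independent uniformly random transversals $S_1,\dots,S_\nu$. Give every tuple $\pi$ an independent uniformly random value $\phi(\pi)\in\{1,\dots,d^2\}$. The instance is as follows.

- The clients are the pairs $(s,U)$, where $1\le s\le\nu$ and $U$ is a type contained in $S_s$.
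- The major facilities are the pairs $(U,\gamma)$, where $U$ is a type and $\gamma\in\{1,\dots,d^2\}$.
- The minor facilities are the pairs $(s,Z)$, where $Z$ is a clique of $G$ consisting of one vertex of each colour in $S_s$. We write $Z_U$ for the tuple of type $U$ in $Z$.
- The admissible pairs of client $(s,U)$ consist of a minor facility $(s,Z)$ and the major facility $(U,\phi(Z_U))$.

All fixed costs are 1. An assignment costs 0 if the pair is admissible, and 1 otherwise. Thus $m=\nu d$ and $q=\nu d^2$. We add $q$ minor facilities that occur in no admissible pair, so that $m\le q\le p$.

Since $N^t=\exp(O(n^{1-\eta}))$, the instance can be constructed in time $\exp(O(n^{1-\eta}))$.

**Proposition 10** *If the system is satisfiable, then $\mathrm{OPT}\le2\nu$ with probability $1-o(1)$.*

**Proof.** Fix a satisfying assignment. A given colour has no sample agreeing with it with probability $(1-\theta)^N\le\exp(-n)$. So, with probability $1-o(1)$, we can choose such a sample for every colour. The chosen samples form a clique of $G$.

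For each $s$, open the minor facility formed by the chosen vertices with colours in $S_s$. For each type $U$, open $(U,\phi(\pi))$, where $\pi$ is the chosen tuple of type $U$. Every client then has an open admissible pair. ∎

**Proposition 11** *If no assignment satisfies more than $n/2$ constraints, then $\mathrm{OPT}\ge\nu d/n^2$ with probability $1-o(1)$.*

**Proof.** Put $u=\lfloor\nu d/n^2\rfloor$ and $\lambda=\lceil\log_2n\rceil$. Given sets $A$ of minor and $B$ of major facilities, call a tuple $\pi$ of type $U$ *matched* if it lies in the clique of some facility of $A$ and $(U,\phi(\pi))\in B$. We first show that three properties hold with probability $1-o(1)$.

*(i) Every type lies in $S_s$ for at most $2d$ indices $s$.*

The number of such indices is binomial with mean $\nu T^{-r}=d$. By the Chernoff bound, (i) fails with probability at most $\nu\exp(-d/3)=o(1)$.

*(ii) For every set $O$ of at most $T$ colours, fewer than $T$ indices $s$ have $|S_s\cap O|\ge\lambda$.*

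A given index has this property with probability at most $\binom T\lambda T^{-\lambda}\le1/\lambda!$. Hence (ii) fails with probability at most $\big((tT+1)\nu/\lambda!\big)^T$. This is $o(1)$, because $\lambda!$ grows faster than any power of $n$.

*(iii) If $|A|+|B|\le u$ and $B$ has at most $d$ facilities of each type, then fewer than $2nu$ tuples are matched.*

Fix $G$, the transversals, $A$ and $B$. The cliques of $A$ contain at most $ud$ distinct tuples. These are matched independently, each with probability at most $1/d$. The expected number of matches is at most $u$, so $2nu$ matches occur with probability at most $(e/2n)^{2nu}\le\exp(-2nu)$. There are at most $(p+q+1)^u\le\exp(nu)$ choices of $(A,B)$, and (iii) follows.

Now assume (i)–(iii), and the conclusion of Proposition 9 for a constant $C$ with $tu\le n^C$. Let $|A|+|B|\le u$. We bound $\mathrm{cov}(A,B)$.

At most $u/d$ types have more than $d$ facilities in $B$. By (i), at most $2u$ clients have one of these types. Set these clients aside and delete the facilities of these types from $B$. Then (iii) applies.

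Let $P$ be the union of the cliques of $A$, so that $|P|\le tu$, and let $R$ be the graph from Proposition 9. For $v\in P$, let $O(v)$ be the set of colours of its $R$-neighbours. Call an index $s$ *heavy for* $v$ if $|S_s\cap O(v)|\ge\lambda$. By (ii), fewer than $T$ indices are heavy for any given $v$.

Consider a facility $(s,Z)\in A$, and call $v\in Z$ *light* if $s$ is not heavy for $v$. The vertices of $Z$ have distinct colours, so a light vertex has fewer than $\lambda$ $R$-neighbours in $Z$. At least a $1/\lambda$ fraction of the light vertices therefore form an independent set of $R$. By Proposition 9(b), $Z$ has only $O(\log^2n)$ light vertices.

Each remaining covered client $(s,U)$ has a facility $(s,Z)\in A$ for which $Z_U$ is matched. There are two possibilities.

1. All vertices of $Z_U$ are light. Each facility of $A$ accounts for $O(\log^{2r}n)$ such clients.
2. The index $s$ is heavy for some vertex of $Z_U$. A matched tuple determines $U$ and leaves fewer than $rT$ choices for $s$. By (iii), there are at most $2nu\cdot rT$ such clients.

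Since $T=O(n^{1/3})$, the number of covered clients is at most

$$u\big(2+O(\log^{2r}n)+2rnT\big)\le un^2/2\le\nu d/2.$$

Every solution thus opens more than $u$ facilities or pays 1 for at least $\nu d/2$ clients. In both cases it costs at least $\nu d/n^2$. ∎

**Proof of Theorem 2.** We have $d=\Theta(n^{(1/4-\eta)r})$ and $n^2=n^{\eta r}$. The ratio between the bounds of Propositions 11 and 10 is therefore

$$\frac d{2n^2}=\Theta\big(n^{(1/4-2\eta)r}\big).$$

On the other hand, $q=d^3T^r=O(n^{(1-2\eta)r})$. As $\varepsilon\ge3\eta$, it follows that $q^{1/4-\varepsilon}=o(d/n^2)$.

Suppose that an $O(q^{1/4-\varepsilon})$-approximation algorithm exists. Run it on the instance, and accept if its solution costs less than $\nu d/n^2$. After a constant number of repetitions, this decides the formula with bounded error in time

$$\exp(O(n^{1-\eta}))=\exp\big(n_0^{1-\eta+o(1)}\big).$$

By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), rETH implies an exponential lower bound already for formulas with linearly many clauses. This is a contradiction. ∎

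## 6 Extensions

Under rETH, Theorems 1(a) and 2 settle the exponent of the approximation ratio in terms of the smaller level. The instances of Section 5 may have superpolynomially more minor than major facilities. Some imbalance is necessary, since Theorem 1(b) has an exponent below $1/4$ in $q$ whenever $p\le q^{3/2-\delta}$ for a fixed $\delta>0$. We do not know whether exponents arbitrarily close to $1/4$ remain hard when $p$ is bounded by a polynomial in $q$.

We have also not shown that the exponent $1/5$ is optimal for $p=q$. For the related smallest $m$-edge subgraph problem, Chlamtáč, Dinitz and Krauthgamer (2012) reach any exponent above $3-2\sqrt2\approx0.172$ by using larger trees in place of our walks of length two. It would be interesting to know whether this exponent is attainable for TUFL, where a dense set of pairs helps only if it serves many different clients.

## References

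K. AARDAL, F.A. CHUDAK AND D.B. SHMOYS, 1999. A 3-Approximation Algorithm for the k-Level Uncapacitated Facility Location Problem. *Information Processing Letters 72,* 161-167.

K. AARDAL, M. LABBÉ, J. LEUNG AND M. QUEYRANNE, 1994. On the Two-level Uncapacitated Facility Location Problem. CentER Discussion Paper 9486, Tilburg University. Published in *INFORMS Journal on Computing 8:3* (1996).

P. BERMAN AND G. SCHNITGER, 1992. On the Complexity of Approximating the Independent Set Problem. *Information and Computation 96.*

A. BHASKARA, M. CHARIKAR, E. CHLAMTÁČ, U. FEIGE AND A. VIJAYARAGHAVAN, 2010. Detecting High Log-Densities: An $O(n^{1/4})$ Approximation for Densest k-Subgraph. *Proceedings of STOC.*

P. CHALERMSOOK, M. CYGAN, G. KORTSARZ, B. LAEKHANUKIT, P. MANURANGSI, D. NANONGKAI AND L. TREVISAN, 2017. From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More. *Proceedings of FOCS.*

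M. CHARIKAR, M. HAJIAGHAYI AND H. KARLOFF, 2011. Improved Approximation Algorithms for Label Cover Problems. *Algorithmica 61.*

E. CHLAMTÁČ, M. DINITZ AND R. KRAUTHGAMER, 2012. Everywhere-Sparse Spanners via Dense Subgraphs. *Proceedings of FOCS.*

E. CHLAMTÁČ, P. MANURANGSI, D. MOSHKOVITZ AND A. VIJAYARAGHAVAN, 2017. Approximation Algorithms for Label Cover and the Log-Density Threshold. *Proceedings of SODA.*

M. CYGAN, M.M. HALLDÓRSSON AND G. KORTSARZ, 2020. Tight Bounds on Subexponential Time Approximation of Set Cover and Related Problems. arXiv:2008.05374.

I. DINUR AND P. MANURANGSI, 2018. ETH-Hardness of Approximating 2-CSPs and Directed Steiner Network. *Proceedings of ITCS.*

I. DINUR AND D. STEURER, 2014. Analytical Approach to Parallel Repetition. *Proceedings of STOC.*

U. FEIGE, S. GOLDWASSER, L. LOVÁSZ, S. SAFRA AND M. SZEGEDY, 1996. Interactive Proofs and the Hardness of Approximating Cliques. *Journal of the ACM 43.*

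U. FEIGE, G. KORTSARZ AND D. PELEG, 2001. The Dense k-Subgraph Problem. *Algorithmica 29.*

R. HASSIN AND D. SEGEV, 2005. The Set Cover with Pairs Problem. *Proceedings of FSTTCS.*

D.S. HOCHBAUM, 1982. Heuristics for the Fixed Cost Median Problem. *Mathematical Programming 22.*

R. IMPAGLIAZZO, R. PATURI AND F. ZANE, 2001. Which Problems Have Strongly Exponential Complexity? *Journal of Computer and System Sciences 63.*

D.J. KLEITMAN AND K.J. WINSTON, 1982. On the Number of Graphs Without 4-Cycles. *Discrete Mathematics 41.*

G. KORTSARZ, 2001. On the Hardness of Approximating Spanners. *Algorithmica 30.*

P. MANURANGSI, 2017. Almost-Polynomial Ratio ETH-Hardness of Approximating Densest k-Subgraph. *Proceedings of STOC.*

P. MANURANGSI AND D. MOSHKOVITZ, 2017. Improved Approximation Algorithms for Projection Games. *Algorithmica 77.*

D. MOSHKOVITZ AND R. RAZ, 2010. Two-Query PCP with Subconstant Error. *Journal of the ACM 57:5,* Article 29.

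G.L. NEMHAUSER, L.A. WOLSEY AND M.L. FISHER, 1978. An Analysis of Approximations for Maximizing Submodular Set Functions I. *Mathematical Programming 14.*

S. TIRODKAR AND S. VISHWANATHAN, 2017. On the Approximability of the Minimum Rainbow Subgraph Problem and Other Related Problems. *Algorithmica 79.*

J. ZHANG, 2006. Approximating the Two-Level Facility Location Problem via a Quasi-Greedy Approach. *Mathematical Programming 108,* 159-176.

## Appendix A

**Proof of Proposition 9.** We adapt the container method of Kleitman and Winston (1982).

A *box* $\mathcal B$ gives each variable $x$ a set $\mathcal B(x)\subseteq\Sigma$. A sample *fits* $\mathcal B$ if it is valid and $\alpha\in\mathcal B(x)$ for every $(x,\alpha)$ that it uses. For a constraint $\chi$ on the variables $x,x'$, let $n_\chi(\mathcal B)$ be the number of satisfying pairs in $\mathcal B(x)\times\mathcal B(x')$. The box is *small* if $\sum_\chi n_\chi(\mathcal B)\le3n/4$.

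Two boxes *conflict at* $x$ if one allows a value $\alpha$ for $x$ and the other allows a value $\alpha'\ne\alpha$. We use the constants

$$\kappa=8Q,\qquad\delta=\frac1{4QD_0\kappa^2}.$$

*Step 1: If every two of $\kappa$ boxes conflict at fewer than $\delta n$ variables, then one of the boxes is small.*

Call a variable bad if some two of the boxes conflict at it. At most $D_0\kappa^2\delta n/2$ constraints contain a bad variable. Each contributes at most $\kappa Q$ to the sum $\sum_{\mathcal B}\sum_\chi n_\chi(\mathcal B)$.

If $x$ is not bad and at least two boxes are nonempty at $x$, then all the nonempty sets $\mathcal B(x)$ equal the same singleton $\{\alpha(x)\}$. Extend $\alpha$ arbitrarily to all variables.

Consider a constraint $\chi$ without bad variables. If $n_\chi$ is positive for at least two boxes, then $\alpha$ satisfies $\chi$, and $\chi$ contributes at most $\kappa$. Otherwise $\chi$ contributes at most $Q$. Since $\alpha$ satisfies at most $n/2$ constraints, the sum is at most

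$$\kappa Q\cdot\frac{D_0\kappa^2\delta n}2+\frac{\kappa n}2+Qn=\frac{3\kappa n}4.$$

Hence some box is small.

*Step 2: For a fixed small box, the expected number of samples that fit it is at most $\exp(-\beta n/(5Q))$.*

One sample fits $\mathcal B$ with probability

$$\prod_\chi\left(1-\beta+\frac{\beta\,n_\chi(\mathcal B)}Q\right)\le\exp\left(-\beta n+\frac{3\beta n}{4Q}\right).$$

There are $tTN\le2n^2/\theta$ samples, and $\theta\ge\exp(-\beta n+\beta n/Q-\beta^2n)$. The expectation is thus at most $2n^2\exp(\beta^2n-\beta n/(4Q))$, which gives the claim for large $n$.

*Step 3: Boxes with a short description.*

Let $P=\{v_1,\dots,v_h\}$ be any set of $h\le n^C$ vertices of $G$. We maintain boxes $\mathcal B_1,\dots,\mathcal B_h$ such that $v_i$ fits $\mathcal B_i$. Initially every box allows all values. Call $i$ and $j$ *rivals* if $v_i$ and $v_j$ are adjacent in $G$ and their current boxes conflict at $\delta n$ or more variables. Put $D=\delta T/(4|\Sigma|)$.

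As long as some index $i$ has $T$ rivals $j_1,\dots,j_T$, choose such indices and perform the following *round*. Go through the variables $x$ in a fixed order. For each $x$, look for the first value $\alpha\in\mathcal B_i(x)$ such that at least $D$ of the sets $\mathcal B_{j_l}(x)$ contain a value other than $\alpha$. If there is one, ask whether $v_i$ uses $(x,\alpha)$.

- If the answer is no, delete $\alpha$ from $\mathcal B_i(x)$.
- If the answer is yes, delete all values other than $\alpha$ from $\mathcal B_{j_1}(x),\dots,\mathcal B_{j_T}(x)$.

Every vertex still fits its box. In the second case this holds because each $v_{j_l}$ is adjacent to $v_i$.

At the start of a round, box $\mathcal B_i$ has at least $\delta nT$ conflicts with the chosen rivals. Variables with fewer than $|\Sigma|D=\delta T/4$ conflicts account for at most $\delta nT/2$ of them. So at least $\delta n/2$ variables have $|\Sigma|D$ or more conflicts, and each of these variables gives rise to a question.

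The boxes initially contain at most $2n|\Sigma|h$ values in all. Each question deletes at least one value, and each positive answer deletes at least $D$. The process therefore stops after $O(nh)$ questions, $O(h)$ rounds and $O(nh/T)$ positive answers. At that point every index has fewer than $T$ rivals.

The final boxes can be reconstructed without knowing the samples. It suffices to know $h$, the indices chosen in each round, and the positions of the positive answers in the sequence of questions. For each $h$, the final sequence of boxes thus belongs to a family that does not depend on the samples and has size at most

$$\exp\big(O(h(T+n/T)\log n)\big)=\exp\big(O(hn^{3/4-\eta}\log n)\big)=\exp(o(h\beta n)).$$

*Step 4: With probability $1-o(1)$, every nonempty $P$ ends with fewer than $|P|/2$ small boxes.*

Fix $h$ and a sequence of boxes from the family in Step 3. Different samples are independent. By Step 2, the probability that some $\lceil h/2\rceil$ small boxes of the sequence are fitted by distinct samples is at most $2^h\exp(-h\beta n/(10Q))$. Summing over the family and over $1\le h\le n^C$ gives $o(1)$.

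*Step 5: The graph $R$.*

Assume the event of Step 4, and run Step 3 on $P$. Let $P'$ be the set of vertices whose final boxes are small. On $P\setminus P'$, let $R$ join the pairs that are rivals at the end of the process. All degrees are less than $T$. By Step 1, a clique of $G$ in $P\setminus P'$ that is independent in $R$ has fewer than $\kappa$ vertices.

Define $R$ on $P'$ by repeating the construction, and add no edges between $P'$ and $P\setminus P'$. Since $|P'|<|P|/2$, this splits $P$ into at most $1+\log_2|P|$ parts. All degrees remain below $T$, and a clique of $G$ that is independent in $R$ has at most $\kappa(1+\log_2|P|)=O(\log n)$ vertices. ∎
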